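# Rows Times Columns: A Short Proof of the Variance Formula for Mutual Information under the Permutation Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Standardizing the mutual information between two clusterings requires its variance under a model of chance. Romano, Bailey, Vinh and Verspoor (2014) found this variance for the permutation model, in which the cluster sizes are fixed. Their proof expands the second moment over pairs of cells of the contingency table and treats four kinds of pairs separately. We give a proof without this case analysis. We write the square as a sum of rows times columns, and observe that the mean contribution of a column, given a whole row, depends only on the cell they share. The published formula then follows from three equalities, for all marginals and for any sum of functions of single cells. The same equalities express the variance as a sum of one covariance per cell. For mutual information on $N$ records, this sum can be evaluated in $\mathcal{O}(N^2)$ unit-cost real operations, whatever the numbers of clusters.

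## 1. Introduction

Mutual information (MI) is widely used to measure the agreement of two clusterings, but unrelated clusterings can score highly by chance. Subtracting the expected value corrects the baseline (Vinh et al., 2009). Romano et al. (2014) showed experimentally that a preference for solutions with many clusters survives this correction. To reduce it, they introduced the Standardized Mutual Information

$$\mathrm{SMI}=\frac{\mathrm{MI}-E[\mathrm{MI}]}{\sqrt{\mathrm{Var}(\mathrm{MI})}}.$$

Their main theorem is an exact formula for the variance when the clusterings are random and independent, with fixed cluster sizes.

MI is a sum over the cells of a contingency table, so it is natural to expand its square over pairs of cells. The obstacle is a pair that shares neither a row nor a column. Given one such cell, the other is in general only a mixture of hypergeometric variables, and a third cell is brought in to describe the mixture.

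A different expansion avoids this obstacle. Let $R_i$ be the contribution of row $i$ to MI, and $C_j$ that of column $j$. Summing one factor by rows and the other by columns gives

$$\mathrm{MI}^2=\Big(\sum_i R_i\Big)\Big(\sum_j C_j\Big)=\sum_{i,j}R_iC_j .$$

Two cells can lie in four relative positions, but a row and a column lie in only one: they meet in exactly one cell. Moreover, that cell is all we need from the row to compute the conditional mean of the column.

This paper makes three contributions, all for the permutation model: i) a proof of the variance formula of Romano et al., in its published form, from one conditional distribution; ii) a shorter formula for the same variance, symmetric in rows and columns; iii) an $\mathcal{O}(N^2)$ bound on the number of real operations needed to compute $\mathrm{Var}(\mathrm{MI})$. The proof in i) is contained in Section 3.1 and does not use ii) or iii).

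## 2. Background and Related Work

We first describe the earlier proofs and the ideas we borrow, and then fix the notation.

### 2.1. Moments of Clustering Comparison Measures

Hubert & Arabie (1985) used the permutation model to adjust the Rand index, and Vinh et al. (2009) computed $E[\mathrm{MI}]$ under it. The variance is Theorem 1 of Romano et al. (2014). Their proof determines the joint distribution of two cells in four cases: the cells coincide, share only a row, share only a column, or share neither. The last case needs a second urn draw and the law of total probability over a third cell. The four sums are then regrouped into one nested expression.

Romano et al. (2016) extended the result to sums of arbitrary functions of the cells, with the same four cases. That generality is therefore theirs, and these two proofs are the only ones known to us. Klede et al. (2023) take the formula as given and, because of its cost, develop Monte Carlo approximations to the variance.

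Our only distributional input is classical: once a cluster has been drawn, any other cluster is a uniform sample of the remaining records. This fact underlies the table sampler of Patefield (1981), and it is the urn draw in the fourth case of Romano et al. We apply it to a whole row at once. Computing a covariance by conditioning on what two terms have in common is also a familiar device, as in the variance of a U-statistic (Hoeffding, 1948). What we add is the pairing of rows with columns, which makes this device apply to a table with fixed marginals. None of the cited results is assumed in our proofs.

### 2.2. Notation and the Permutation Model

Let $\mathbf A=(A_1,\dots,A_r)$ and $\mathbf B=(B_1,\dots,B_c)$ be partitions of $N$ records, with fixed positive sizes $|A_i|=a_i$ and $|B_j|=b_j$. Their contingency table has entries $N_{ij}=|A_i\cap B_j|$, whose values we write as $n_{ij}$. By *row $i$* we mean the vector $(N_{i1},\dots,N_{ic})$.

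In the *permutation* (or *hypergeometric*) *model*, $\mathbf A$ and $\mathbf B$ are independent, and each is uniform among the partitions with its prescribed sizes. Exchanging $\mathbf A$ and $\mathbf B$ transposes the table, so every statement about the model has a transposed version.

We write $\mathrm{Hyp}(a,b,m)$ for the distribution of the number of marked elements in a uniform $a$-subset of an $m$-set with $b$ marked elements. Its probabilities

$$h(k;a,b,m)=\binom bk\binom{m-b}{a-k}\Big/\binom ma$$

are symmetric in $a$ and $b$. Sums over counts run over values of positive probability, and we condition only on such values. Empty sums are zero.

For arbitrary real functions $\phi_{ij}$, put

$$S=\sum_{i,j}\phi_{ij}(N_{ij}),\qquad R_i=\sum_{j}\phi_{ij}(N_{ij}),\qquad C_j=\sum_{i}\phi_{ij}(N_{ij}).$$

We have $S=\mathrm{MI}$ when $\phi_{ij}(n)=\frac nN\log\frac{nN}{a_ib_j}$. Logarithms are in base 2, and $0\log0=0$.

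## 3. The Variance by Rows and Columns

Section 3.1 proves the published formula. Section 3.2 reads a shorter formula off the same proof, and Section 3.3 bounds its cost.

### 3.1. Variance of Mutual Information

**Theorem 1** (Romano et al., 2014; 2016). *Under the permutation model, every $S$ as above, and in particular $S=\mathrm{MI}$, has variance $E[S^2]-E[S]^2$, where*

$$
\begin{aligned}
E[S^2]=\sum_{i,j}\sum_{n_{ij}}&\phi_{ij}(n_{ij})P(n_{ij})\Bigg[\phi_{ij}(n_{ij})+\sum_{i'\ne i}\sum_{n_{i'j}}\phi_{i'j}(n_{i'j})P(n_{i'j}|n_{ij})\\
&+\sum_{j'\ne j}\sum_{n_{ij'}}P(n_{ij'}|n_{ij})\bigg(\phi_{ij'}(n_{ij'})+\sum_{i'\ne i}\sum_{n_{i'j'}}\phi_{i'j'}(n_{i'j'})P(n_{i'j'}|n_{ij'},n_{ij})\bigg)\Bigg]
\end{aligned}
\tag{1}
$$

*and, for $i'\ne i$ and $j'\ne j$,*

$$
\begin{aligned}
&\text{(a)}& N_{ij}&\sim\mathrm{Hyp}(a_i,\,b_j,\,N),\\
&\text{(b)}& N_{i'j}\mid N_{ij}&\sim\mathrm{Hyp}(b_j-n_{ij},\,a_{i'},\,N-a_i),\\
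&\text{(c)}& N_{ij'}\mid N_{ij}&\sim\mathrm{Hyp}(a_i-n_{ij},\,b_{j'},\,N-b_j),\\
&\text{(d)}& N_{i'j'}\mid N_{ij'},N_{ij}&\sim\mathrm{Hyp}(a_{i'},\,b_{j'}-n_{ij'},\,N-a_i).
\end{aligned}
$$

*Proof.* Given $\mathbf B$, the cluster $A_i$ is a uniform $a_i$-subset of the records, which gives (a). Given $\mathbf B$ and $A_i$, any other cluster $A_{i'}$ is a uniform $a_{i'}$-subset of the $N-a_i$ remaining records, of which $b_j-N_{ij}$ lie in $B_j$. Since $\mathbf B$ and $A_i$ determine row $i$,

$$N_{i'j}\mid\text{row }i\ \sim\ \mathrm{Hyp}(a_{i'},\,b_j-N_{ij},\,N-a_i).\tag{2}$$

The right side involves only $N_{ij}$, so any other entries of the row may be dropped from the conditioning. This gives (b) and, in column $j'$, (d). Statement (c) is the transpose of (b).

Let $v_{ij}(n)=E[C_j\mid N_{ij}=n]$. By (2) and linearity, $E[C_j\mid\text{row }i]=v_{ij}(N_{ij})$. As $R_i$ is a function of row $i$,

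$$
E[S^2]=\sum_{i,j'}E[R_iC_{j'}]=\sum_{i,j'}E\big[R_i\,v_{ij'}(N_{ij'})\big]=\sum_{i,j}E\Big[\phi_{ij}(N_{ij})\sum_{j'=1}^{c}v_{ij'}(N_{ij'})\Big].\tag{3}
$$

Now condition the $(i,j)$ term on $N_{ij}=n_{ij}$. The inner sum has conditional mean

$$v_{ij}(n_{ij})+\sum_{j'\ne j}\sum_{n_{ij'}}P(n_{ij'}|n_{ij})\,v_{ij'}(n_{ij'}).$$

This is the square bracket in (1). Indeed, the first line of the bracket is $v_{ij}(n_{ij})$ written out. The large parenthesis is $v_{ij'}(n_{ij'})$ written out, because $P(n_{i'j'}|n_{ij'},n_{ij})=P(n_{i'j'}|n_{ij'})$ by (2). □

### 3.2. A Symmetric Formula

The last equality in (3) serves only to reach the published form. If we keep $R_i$ whole, the nesting disappears. Let $u_{ij}(n)=E[R_i\mid N_{ij}=n]$. By (2) and its transpose,

$$
\begin{aligned}
u_{ij}(n)&=\phi_{ij}(n)+\sum_{j'\ne j}\sum_k\phi_{ij'}(k)\,h(k;\,b_{j'},\,a_i-n,\,N-b_j),\\
v_{ij}(n)&=\phi_{ij}(n)+\sum_{i'\ne i}\sum_k\phi_{i'j}(k)\,h(k;\,a_{i'},\,b_j-n,\,N-a_i).
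\end{aligned}
\tag{4}
$$

**Theorem 2.** *Under the permutation model, every $S$ as above satisfies*

$$\mathrm{Var}(S)=\sum_{i,j}\mathrm{Cov}\big(u_{ij}(N_{ij}),\,v_{ij}(N_{ij})\big),\qquad N_{ij}\sim\mathrm{Hyp}(a_i,b_j,N).\tag{5}$$

*Proof.* Conditioning on row $i$ as in (3), and then on $N_{ij}$, gives

$$E[R_iC_j]=E[R_i\,v_{ij}(N_{ij})]=E[u_{ij}(N_{ij})\,v_{ij}(N_{ij})].$$

Subtract $E[R_i]\,E[C_j]=E[u_{ij}(N_{ij})]\,E[v_{ij}(N_{ij})]$ and sum over $i$ and $j$. □

### 3.3. Computational Complexity

Romano et al. (2014, Theorem 4) bound the cost of evaluating (1) by $\mathcal O(\max\{rcN^3,c^2N^3\})$. Formula (5) leads to a smaller bound. We count each arithmetic operation on real numbers, and each logarithm, as one operation.

**Theorem 3.** *Under the permutation model, $E[\mathrm{MI}]$ and $\mathrm{Var}(\mathrm{MI})$ can be computed from the marginals in $\mathcal O(N^2)$ real operations, with a constant independent of $r$ and $c$.*

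*Proof.* Take every $\phi_{ij}$ equal to $\psi(n)=n\log n$. Then

$$\mathrm{MI}=\log N+\frac1N\Big(S-\sum_i\psi(a_i)-\sum_j\psi(b_j)\Big),$$

so it suffices to compute the mean and variance of $S$. Tabulate $\psi$ and the binomial coefficients up to $N$, in $\mathcal O(N^2)$ operations. Each value of $h$ then costs $\mathcal O(1)$.

For $0\le t\le m\le N$, let $T_a(m,t)$ be the mean of $\psi$ under $\mathrm{Hyp}(a,t,m)$ if $a\le m$, and zero if $a>m$. Put $F=\sum_iT_{a_i}$. Then (4) reads

$$v_{ij}(n)=\psi(n)+F(N-a_i,\,b_j-n)-T_{a_i}(N-a_i,\,b_j-n).\tag{6}$$

For $a<m$, a uniform $a$-subset of an $m$-set can be drawn by first discarding one uniformly chosen element. This gives the standard urn recurrence

$$T_a(m,t)=\tfrac tm\,T_a(m-1,t-1)+\tfrac{m-t}m\,T_a(m-1,t),$$

where terms with coefficient zero are omitted. For $a>m$ both sides vanish. For $a=m$ the right side vanishes and the left side is $\psi(t)$. Hence $F(0,0)=0$ and, for $m\ge1$,

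$$F(m,t)=\tfrac tm\,F(m-1,t-1)+\tfrac{m-t}m\,F(m-1,t)+\#\{i:a_i=m\}\,\psi(t).$$

The whole table $F$ therefore costs $\mathcal O(N^2)$.

In (6), $n$ takes at most $a_i+1$ values, and the last term is a sum of at most $b_j+1$ terms. Since

$$\sum_{i,j}(a_i+1)(b_j+1)=(N+r)(N+c)\le4N^2,$$

all the values $v_{ij}(n)$ together cost $\mathcal O(N^2)$. By transposition, so do all the values $u_{ij}(n)$. Finally, (5) and $E[S]=\sum_{i,j}E[\psi(N_{ij})]$ need $\mathcal O(a_i+1)$ further operations for cell $(i,j)$, which is within the same bound. □

## 4. A Worked Example

Let both clusterings split $N=6$ records into three pairs, and take $\phi_{ij}=\psi$. Then $S$ is twice the number of pairs common to $\mathbf A$ and $\mathbf B$. For each of the nine cells, (a) and (4) give the values in Table 1.

| $n$ | $0$ | $1$ | $2$ |
|---|---|---|---|
| $P(N_{ij}=n)$ | $6/15$ | $8/15$ | $1/15$ |
| $u_{ij}(n)=v_{ij}(n)$ | $2/3$ | $0$ | $2$ |

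*Table 1.* Cell distribution and conditional row and column means for three clusters of size two.

Formula (5) gives $\mathrm{Var}(S)=9\left(\frac49-\frac4{25}\right)=\frac{64}{25}$, and so $\mathrm{Var}(\mathrm{MI})=\frac{16}{225}$. In (1), only $n_{ij}=2$ contributes. Its bracket is $2+2\cdot\frac23=\frac{10}3$, so $E[S^2]=9\cdot2\cdot\frac1{15}\cdot\frac{10}3=4$.

Direct enumeration agrees with both. Of the 15 ways to pair six records, one shares three pairs with $\mathbf B$, six share one pair, and eight share none. Thus $E[S]=\frac65$, $E[S^2]=4$ and $\mathrm{Var}(S)=\frac{64}{25}$.

## 5. Discussion and Conclusion

We have proved the variance formula behind the SMI from one conditional distribution, (2), and one chain of equalities, (3). The earlier argument is also elementary and rests on the same sampling fact. The saving comes from the choice of expansion, as Table 2 shows.

| | Romano et al. (2014; 2016) | This proof |
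|---|---|---|
| Expansion of the square | $(rc)^2$ pairs of cells | $rc$ pairs of a row and a column |
| Kinds of pairs | four | one |
| Joint distribution of cells in different rows and columns | derived as a mixture over a third cell | never formed |
| Passage to (1) | regrouping four sums | writing out $v_{ij}$ |

*Table 2.* The two routes to Theorem 1.

The proof also explains the shape of (1). Since $E[S\mid\text{row }i]=\sum_{j'}v_{ij'}(N_{ij'})$, the long square bracket is just $E[S\mid N_{ij}=n_{ij}]$. Its asymmetry comes from splitting the rows into cells while keeping the columns whole. Keeping both whole gives the symmetric formula (5).

Theorem 3 counts operations in exact real arithmetic. We have not studied rounding errors or measured running times.
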